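\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Dimension and Mixing under a Modulus of Continuity]{Sharp Dimension Dependence of Mixing Times under a Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the dimension affects the mixing time of projected noisy iterations whose maps have modulus of continuity $\sqrt{\delta^2+h}$. This class contains the projected Langevin algorithm for nonsmooth convex and for strongly dissipative potentials. For noise variance $\sigma^2$, Privacy Amplification by Iteration gives a divergence bound with a term of order $(h/\sigma^2)\ln T$. When $h/\sigma^2$ is large, this term produces mixing bounds that are high powers of the diameter $D$. We prove that, for the purpose of mixing, $\ln T$ can be replaced by the dimension $d$: every such iteration mixes in $\lceil D^2/\sigma^2\rceil e^{O(d(1+h/\sigma^2))}$ steps. In particular, in every fixed dimension and at every stepsize, the mixing time for convex Lipschitz potentials is at most quadratic in $D$. The exponent is optimal up to a universal constant when $h/\sigma^2$ is large, both for general maps and for the Langevin algorithm. The proof shifts both chains at once and aligns them along almost conserved affine coordinates, which are built one at a time from the trajectories.
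\end{abstract}

\maketitle

\noindent{\small{\bf Keywords:} Langevin Algorithm, Mixing Time, Modulus of Continuity, Privacy Amplification by Iteration}

\section{Introduction}

Gradient steps perturbed by Gaussian noise are a standard tool in sampling and in private optimization. Given a compact convex set $\XX\subseteq\R^d$ of diameter $D$, a potential $f$ and a stepsize $\eta>0$, the projected Langevin algorithm \citep{BEL} is the chain
\begin{equation}\label{PLA}\tag{PLA}
X_{t+1}=\Pi_{\XX}\left[X_t-\eta\nabla f(X_t)+\xi_t\right],\qquad \xi_t\sim\mathcal N(0,\sigma^2I_d),\quad \sigma^2=2\eta .
\end{equation}
For convex $f$ with a nonexpansive gradient step, \citet{AT23} showed that it mixes in $O(D^2/\eta)$ steps, the time a random walk needs to cross $\XX$. Their tool is Privacy Amplification by Iteration (PABI), due to \citet{FMTT}.

\citet{BFG} extended PABI to maps $\Phi$ that satisfy only
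\begin{equation}\label{eq:mod}
\norm{\Phi(x)-\Phi(y)}^2\le\norm{x-y}^2+h\qquad\text{for all }x,y.
\end{equation}
For instance, a subgradient step on a convex $L$-Lipschitz potential satisfies \eqref{eq:mod} with $h=4\eta^2L^2$. Their Corollary 3.7 bounds the R\'enyi divergence of order $\alpha\ge1$ between two runs with different initializations:
\begin{equation}\label{eq:BFG}
R_\alpha(X_T\|X_T')\le\frac{\alpha}{2\sigma^2}\left(\frac{D^2}{T}+h\sum_{t=1}^T\frac1t\right).
\end{equation}
They also prove that no choice of shifts in PABI does better. Because of the harmonic sum, \eqref{eq:BFG} gives mixing in $O(D^2/\sigma^2)$ steps only when $h/\sigma^2=O(1/\ln(D/\sigma))$. For larger $h$ it gives a power of $D$ whose exponent grows linearly in $h/\sigma^2$.

The harmonic sum charges a fixed amount for each dyadic distance between $\sqrt h$ and $D$, as if the map could keep two chains apart at all of these scales. We ask whether there is room for this in a space of a given dimension. The answer is that only $O(d)$ scales have to be paid for, and that this number is attained.

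\subsection{Our Results}
Throughout, $C$ denotes a universal constant that may change between occurrences, and
\[\theta:=\max\{1,h/\sigma^2\}.\]

\textit{Replacing the harmonic sum by the dimension.}
Our main result assumes nothing beyond \eqref{eq:mod}. The maps may be discontinuous and may change at every step.

\begin{theorem}[Short form of Theorem \ref{thm:main}]
Two runs of a projected noisy iteration satisfying \eqref{eq:mod}, started at $x,y\in\R^d$, obey
\[1-\tv{\PP_{X_T}-\PP_{X_T'}}\ge\exp\left(-\frac{2\norm{x-y}^2}{\sigma^2T}-Cd\theta\right).\]
\end{theorem}

The idea is as follows. The squared distance between two trajectories driven by the same noise grows by at most $h$ per step, so on average it also decreases slowly. The difference of the squared distances to two reference trajectories is therefore an almost conserved affine function. Such functions can be set exactly to zero, in both chains, by shifts of total squared length $O(h)$. Once this has been done for $j$ of them, either the chains are close, or one of them supplies a new function at a smaller scale, with gradient orthogonal to the previous ones. The second alternative can occur only $d$ times.

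\textit{Mixing times.}
Together with a lower bound, this determines the worst-case mixing time up to a constant in the exponent.

\begin{theorem}[Short form of Theorem \ref{thm:sharp}]
If $h\ge C\sigma^2$ and $D^2\ge48h$, the largest mixing time under \eqref{eq:mod} in dimension $d$ is
\[\frac{D^2}{\sigma^2}\exp\left(\Theta\Big(\frac{h}{\sigma^2}\min\Big\{d,\ln\frac{D^2}{h}\Big\}\Big)\right).\]
\end{theorem}

The same dependence on $d$ holds for the Langevin algorithm itself.

\begin{theorem}[Short form of Theorems \ref{thm:convex} and \ref{thm:langevinlower}]
For convex $L$-Lipschitz potentials and every $\eta>0$, \eqref{PLA} mixes in $\lceil D^2/\eta\rceil e^{Cd(1+\eta L^2)}$ steps. If $d\ge5$, $\eta L^2$ is large in terms of $d$, and $D$ is large, then some domain, potential and subgradient oracle require $(D^2/\eta)\,e^{d\eta L^2/C}$ steps.
\end{theorem}

For smooth $(\lambda,\kappa)$-strongly dissipative potentials, the bound of \citet[Theorem 4.3]{BFG} contains a factor that grows like $\eta^{-\lambda/2}$ as $\eta\to0$. Theorem \ref{thm:dissip} replaces it by $e^{Cd(1+\lambda)}$. On unbounded domains we obtain polynomial decay in total variation (Corollary \ref{cor:holder}).

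\textit{Privacy.}
For nonsmooth convex losses, with $d$ and the noise level fixed, the last iterate of noisy gradient descent has a time-uniform privacy loss on the scale of the exponential mechanism (Theorem \ref{thm:privacy}).

Our constant $C$ is very large, and we have not tried to reduce it. The upper bounds are thus statements about growth in $D$ and $1/\eta$. When $h/\sigma^2$ is small or $d$ is large, \eqref{eq:BFG} can be the better estimate.

\subsection{Related Work}
The closest work is \citet{BFG}, whose setting we adopt. The moduli of continuity for convex potentials come from \citet{BFGT} and \citet{LY}. We implement shifts by a change of measure, following \citet{ATW} and the discrete-time versions of \citet{AC1} and \citet{BSA}. A logarithm like the one in \eqref{eq:BFG} also appears in the local error bounds of \citet{AC3}. These methods move one process towards the other and keep track of their distance.

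Reflection coupling \citep{LR,EM} also tracks only the distance. Under \eqref{eq:mod}, that distance is compared with a discrete analogue of a Bessel process of dimension $1+h/(4\sigma^2)$, so the method is suited to small $h/\sigma^2$. One-step contraction of the Gaussian kernel \citep{AD} needs no convexity, but costs a factor exponential in $D^2/\sigma^2$; see also \citet{DA} for contraction principles for \eqref{PLA}. All these arguments are dimension-free. By Theorem \ref{thm:sharp}, no dimension-free argument based on \eqref{eq:mod} can give a bound quadratic in $D$ when $h/\sigma^2$ is large. The analyses of \citet{BEL} and \citet{Lehec} do depend on the dimension, but they compare the algorithm with a diffusion and need small stepsizes. To our knowledge, a quadratic bound for arbitrary $h/\sigma^2$ was not known in any fixed dimension.

In optimization, \citet{KS} asked whether the logarithm in the last-iterate error of stochastic gradient descent disappears in fixed dimension. For constant stepsizes, \citet{BCCP} show that an unbounded factor survives there already for $d=2$, in contrast with our result.

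Two ingredients of our proof have analogues in metric geometry. Distances to pairs of points serve as coordinates in the strainers of \citet{BGP}. Gaining a dimension by passing to a smaller scale, at points selected by a maximal inequality, is reminiscent of the rescaling theorem of \citet{KW}. We use no results from these works.

\subsection{Organization of the Paper}
Section \ref{sec:prelim} fixes notation and records a change-of-measure lemma. The main theorem is proved in Section \ref{sec:main} and applied to the Langevin algorithm in Section \ref{sec:mixing}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:privacy} the application to privacy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Noisy Iterations and Mixing Times}
We write $\norm\cdot$ for the Euclidean norm and the associated operator norm, and $\Pi_K$ for the projection onto a closed convex set $K$.

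\begin{definition}[Projected noisy iteration]
Let $\XX\subseteq\R^d$ be closed and convex, and let $\Phi_t:\XX\to\R^d$ be Borel maps satisfying \eqref{eq:mod}. A projected noisy iteration with parameters $(h,\sigma)$ is a chain
\[X_{t+1}=\Pi_\XX[\Phi_t(X_t)+\xi_t],\]
where the $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ are independent. It is homogeneous if $\Phi_t$ does not depend on $t$. We write $X_T(x,\xi)$ for the $T$-th iterate as a function of the initial point and the noise sequence.
\end{definition}

For nondifferentiable convex $f$, the symbol $\nabla f$ denotes a fixed Borel selection of subgradients, called the oracle. For $f:\R^d\to\R$ and $\Phi(x)=x-\eta\nabla f(x)$, we use the following facts \citep[Section 2.1]{BFG}.
\begin{enumerate}
\item If $f$ is convex and $L$-Lipschitz, then \eqref{eq:mod} holds with $h=4\eta^2L^2$.
\item If $f$ is convex and $(p,M)$-weakly smooth, that is, $\norm{\nabla f(x)-\nabla f(y)}\le M\norm{x-y}^p$ with $0\le p<1$, then \eqref{eq:mod} holds with $h=4\frac{1-p}{1+p}(\eta M/2)^{2/(1-p)}\le(\eta M)^{2/(1-p)}$.
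\item If $f$ is $\beta$-smooth and $(\lambda,\kappa)$-strongly dissipative, that is, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\kappa\norm{x-y}^2-\lambda$, then $\norm{\Phi(x)-\Phi(y)}^2\le c\norm{x-y}^2+2\eta\lambda$ with $c=1-2\eta\kappa+\eta^2\beta^2$.
\end{enumerate}

For a homogeneous chain and $0<\eps<1$, the mixing time $\Tmix(\eps)$ is the first time at which the law of the chain is within $\eps$ of stationarity in total variation, from every initial point. Suppose that any two initial points give laws at distance at most $1-q$ at time $T$, with $q>0$. By Dobrushin's contraction, any two initial laws are then at distance at most $(1-q)^k$ at time $kT$. Hence there is a unique stationary distribution, and
\begin{equation}\label{eq:boost}
\Tmix(\eps)\le T\left\lceil q^{-1}\ln(1/\eps)\right\rceil .
\end{equation}

\subsection{Shifts and Change of Measure}
Let $\zeta$ be an auxiliary random variable independent of $\xi=(\xi_0,\dots,\xi_{T-1})$. A \emph{shift of energy at most $E$} is a sequence $u=(u_0,\dots,u_{T-1})$ such that $u_t$ is a Borel function of $(\zeta,\xi_0,\dots,\xi_{t-1})$ and $\sum_t\norm{u_t}^2\le E$ always holds.

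\begin{lemma}[Shifting both chains]\label{lem:girsanov}
Let $u,v$ be shifts of energy at most $E$. If $X_T(x,\xi+u)=X_T(y,\xi+v)$ with probability at least $p$, then
\[1-\tv{\PP_{X_T(x,\xi)}-\PP_{X_T(y,\xi)}}\ge\tfrac12\,p^2e^{-E/\sigma^2}.\]
\end{lemma}

\begin{proof}
Let $Z=\exp\big(-\sigma^{-2}\sum_t(\langle u_t,\xi_t\rangle+\frac12\norm{u_t}^2)\big)$. Integrating out $\xi_{T-1},\dots,\xi_0$ in turn shows that $\E[Z\,\mathbf 1_{\{\xi+u\in S\}}]=\PP(\xi\in S)$ for every Borel set $S$, and that $\E[Z^{-1}]\le e^{E/\sigma^2}$. By the Cauchy--Schwarz inequality,
\[\PP(\xi+u\in S)^2\le e^{E/\sigma^2}\,\PP(\xi\in S),\]
and likewise for $v$. Fix a Borel set $B\subseteq\XX$. When the shifted chains agree, either $X_T(x,\xi+u)\notin B$ or $X_T(y,\xi+v)\in B$. Therefore
\[p^2\le2e^{E/\sigma^2}\big[\PP(X_T(x,\xi)\notin B)+\PP(X_T(y,\xi)\in B)\big].\]
Taking the infimum over $B$ gives the claim.
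\end{proof}

\section{Two-Sided Shifts Under a Modulus of Continuity}\label{sec:main}

We begin with a deterministic construction, in units where $h=1$. A \emph{system} is a sequence of maps $F_t:\R^d\to\R^d$ with
\[\norm{F_t(v)-F_t(v')}^2\le\norm{v-v'}^2+1,\]
and an \emph{orbit} is a sequence satisfying $x_{t+1}=F_t(x_t)$. The noise will later be absorbed into the maps.

For a closed convex set $K$ and $\gamma\ge0$, let $S[K,\gamma]$ move each point $v$ towards $\Pi_K(v)$ by the distance $\min\{\gamma,\operatorname{dist}(v,K)\}$. This is the proximal map of $\gamma\operatorname{dist}(\cdot,K)$, so it is nonexpansive. Composing a system with such maps therefore gives a system.

\begin{lemma}[Approach at constant speed]\label{lem:approach}
Let $r_t,\omega_t\ge0$ satisfy $r_{t+1}\le\big(\sqrt{r_t^2+\omega_t}-\gamma\big)_+$ for $0\le t<N$. If $r_0\le N\gamma$, then $r_N^2\le\sum_{t<N}\omega_t$.
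\end{lemma}

\begin{proof}
For $a,b,\omega\ge0$ we have $\sqrt{(a+b)^2+\omega}\le a+\sqrt{b^2+\omega}$. Induction gives $r_t\le(N-t)\gamma+(\sum_{s<t}\omega_s)^{1/2}$.
\end{proof}

\subsection{Frames}
A frame is a moving set of affine coordinates. Up to a small error, the coordinates of a point can change only if the point gets closer to the origin of the frame.

\begin{definition}[Frame]
Let $0\le j\le d$, $a\ge0$ and $N\ge1$ be integers. For $a\le t\le a+3N$, let $o_t\in\R^d$ and $U_t\in\R^{d\times j}$, and put
\[\pi_t(v)=U_t^\top(v-o_t),\qquad G_t=U_t^\top U_t .\]
We call $(o_t,U_t)$ a frame of rank $j$ for the system $F$ on $[a,a+3N]$ if there are numbers $\omega_t\ge0$, for $a\le t<a+3N$, such that
\begin{itemize}
\item[(F1)] $\norm{F_t(v)-o_{t+1}}^2+\norm{\pi_{t+1}(F_t(v))-\pi_t(v)}\le\norm{v-o_t}^2+\omega_t$ for all $v\in\R^d$;
\item[(F2)] $G_a=7NI_j$ and $\norm{G_{t+1}-G_t}\le\omega_t$;
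\item[(F3)] $\sum_t\omega_t\le6N$.
\end{itemize}
\end{definition}

When $j=0$ we set $\pi_t\equiv0$ and regard the empty matrix $G_t$ as invertible. Every orbit is then a frame of rank $0$, with $\omega_t=1$. By (F2) and (F3), every frame satisfies
\begin{equation}\label{eq:gram}
NI_j\preceq G_t\preceq13NI_j .
\end{equation}

\subsection{Increasing the Rank}
Fix the constants
\[\tau=1/8000,\qquad\Lambda=168/\tau^2,\qquad A=\sqrt{8\Lambda}.\]
A \emph{round of rank $j$} takes as input a system $F$, integers $a$ and $N$, two points $x_a,y_a$, and a sequence $(o_t,U_t)_{a\le t\le a+3N}$ with $U_t\in\R^{d\times j}$. The input is \emph{valid} if $(o_t,U_t)$ is a frame for $F$ and both $x_a$ and $y_a$ are within $A\sqrt N$ of $o_a$. Whether or not the input is valid, the round proceeds as follows.

\begin{enumerate}
\item Define $F'_t=S_t\circ F_t$, where
\[S_t=\begin{cases}S\big[\{o_{t+1}\},\,A/\sqrt N\big]&\text{if }a\le t<a+N,\\[2pt] S\big[\{\pi_{t+1}=0\},\,120/\sqrt N\big]&\text{if }a+N\le t<a+3N.\end{cases}\]
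Let $(x_t)$ and $(y_t)$ be the orbits of $F'$ from $x_a$ and $y_a$, up to time $a+3N$.
\item Draw $b$ uniformly from $\{a+N+1,\dots,a+2N\}$. Let $(z_t)$ be the one of these two orbits that is farther from $o_b$ at time $b$, with ties resolved in favor of $(x_t)$. Put $w_t=o_t-z_t$ and $\rho=\norm{w_b}$.
\item If $\rho^2\le\Lambda$, the round \emph{succeeds}. If not, it \emph{aborts} when $\rho^2>6N$, when $j=d$, or when $G_b$ is singular. In the remaining case it outputs the following input for a round of rank $j+1$: the system $F'$, the integers $b$ and $N'=\lfloor\rho^2/\Lambda\rfloor$, the points $x_b,y_b$, and
\begin{equation}\label{eq:new}
o'_t=z_t+\tau w_t,\qquad U'_t=\sqrt{7N'}\,\Big(U_tG_b^{-1/2},\ w_t/\rho\Big)\qquad(b\le t\le b+3N').
\end{equation}
\end{enumerate}
Whenever there is an output, $1\le N'\le6N/\Lambda\le N/4$. In particular $[b,b+3N']\subseteq[a+N,a+3N]$, so \eqref{eq:new} is well defined.

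\begin{lemma}[Increasing the rank]\label{lem:round}
Suppose that the input is valid. Then, for at least a quarter of the values of $b$, the round either succeeds or outputs a valid input.
\end{lemma}

\begin{proof}
\underline{Both orbits stay near the origin of the frame.}
By (F1) and Lemma \ref{lem:approach}, $\norm{x_{a+N}-o_{a+N}}^2\le\sum_{t<a+N}\omega_t$. From now on $a+N\le t<a+3N$. Put
\[e_t(v)=\norm{v-o_t}^2+\omega_t-\norm{F'_t(v)-o_{t+1}}^2 .\]
The map $S_t$ is nonexpansive, fixes $o_{t+1}$, and moves points by at most $120/\sqrt N$. Also $\norm{U_{t+1}}\le4\sqrt N$ by \eqref{eq:gram}. Hence (F1) gives
\begin{align}
\norm{\pi_{t+1}(F_t(v))-\pi_t(v)}&\le e_t(v),\label{eq:e1}\\
\norm{\pi_{t+1}(F'_t(v))-\pi_t(v)}&\le e_t(v)+480 .\label{eq:e2}
\end{align}
In particular $e_t\ge0$. Telescoping along the orbit and using (F3), we get
\begin{equation}\label{eq:tele}
\norm{x_s-o_s}^2+\sum_{t=a+N}^{s-1}e_t(x_t)\le6N\qquad(a+N\le s\le a+3N).
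\end{equation}
The same holds for $(y_t)$. Thus $\rho^2\le6N$ for every $b$.

\smallskip
\underline{The coordinates vanish most of the time.}
Let $H=\{\pi_{t+1}=0\}$. By \eqref{eq:gram}, $\norm{\pi_{t+1}(v)}\ge\sqrt N\operatorname{dist}(v,H)$. So if $S_t(v)\notin H$, then
\[\norm{\pi_{t+1}(S_t(v))}=\Big(1-\frac{120}{\sqrt N\operatorname{dist}(v,H)}\Big)\norm{\pi_{t+1}(v)}\le\norm{\pi_{t+1}(v)}-120 .\]
Together with \eqref{eq:e1}, this yields
\[\norm{\pi_{t+1}(x_{t+1})}\le\norm{\pi_t(x_t)}+e_t(x_t)-120\cdot\mathbf 1_{\{\pi_{t+1}(x_{t+1})\ne0\}} .\]
By \eqref{eq:gram} and \eqref{eq:tele}, $\norm{\pi_{a+N}(x_{a+N})}\le\sqrt{13N\cdot6N}\le9N$. Summing over $t$ shows that $\pi_b(x_b)\neq0$ for at most $15N/120=N/8$ values of $b$. The same holds for $(y_t)$.

\smallskip
\underline{Choice of $b$.}
Let $g_t=\omega_t+e_t(x_t)+e_t(y_t)+480$. Its sum over $a+N\le t<a+3N$ is at most $18N+960N\le1000N$. Consider the condition
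\begin{equation}\label{eq:max}
\sum_{t=b}^{b+m-1}g_t\le2000\,m\qquad\text{for all }1\le m\le N .
\end{equation}
Working from left to right, we can cover the values of $b$ that violate \eqref{eq:max} by disjoint intervals on which $g$ has average above $2000$. So there are at most $N/2$ such values. Consequently, at least $N/4$ values of $b$ satisfy both \eqref{eq:max} and $\pi_b(x_b)=\pi_b(y_b)=0$.

Fix such a $b$, and suppose that the round does not succeed. Then $w_b\ne0$, while $U_b^\top w_b=-\pi_b(z_b)=0$. By \eqref{eq:gram}, $U_b$ has rank $j$, so $j<d$ and the round does not abort. Since $\norm{o_b-o'_b}\le\rho$ and $\rho^2\le2\Lambda N'$, both $x_b$ and $y_b$ are within $2\rho\le A\sqrt{N'}$ of $o'_b$.

\smallskip
\underline{The output is a frame.}
We take $\omega'_t=1+4\tau g_t$. Property (F3) follows from \eqref{eq:max} with $m=3N'$.

Write $U'_t=(U_tQ,\ \nu w_t)$, where $Q=\sqrt{7N'}G_b^{-1/2}$ and $\nu=\sqrt{7N'}/\rho$. Since $N'\le\rho^2/\Lambda\le6N/\Lambda$, both $\norm Q^2$ and $\nu^2$ are at most $42/\Lambda$. That is,
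\begin{equation}\label{eq:small}
\norm Q\le\tau/2,\qquad\nu\le\tau/2 .
\end{equation}
We have $\norm{w_{t+1}}^2-\norm{w_t}^2=\omega_t-e_t(z_t)$. This identity and \eqref{eq:e2} give
\begin{equation}\label{eq:slow}
\big|\norm{w_{t+1}}^2-\norm{w_t}^2\big|\le g_t,\qquad\norm{\pi_{t+1}(z_{t+1})-\pi_t(z_t)}\le g_t .
\end{equation}
The new Gram matrix is
\[G'_t=\begin{pmatrix}QG_tQ&-\nu Q\pi_t(z_t)\\-\nu\,\pi_t(z_t)^\top Q&\nu^2\norm{w_t}^2\end{pmatrix}.\]
It equals $7N'I_{j+1}$ at $t=b$. By (F2), \eqref{eq:small} and \eqref{eq:slow}, each of its four blocks changes by at most $\tau^2g_t/4$ in one step. This proves (F2) for the output.

It remains to prove (F1). Fix $t$ and $v$. For a time-dependent function $\phi$, write $\Delta\phi=\phi_{t+1}(F'_t(v))-\phi_t(v)$. Let $e=e_t(v)$ and
\[k=\norm{v-z_t}^2+1-\norm{F'_t(v)-z_{t+1}}^2 .\]
Then $k\ge0$, because $(z_t)$ is an orbit of the system $F'$. By definition, $\Delta\norm{v-z}^2=1-k$ and $\Delta\norm{v-o}^2=\omega_t-e$. The following identities hold at all times:
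\begin{align*}
\norm{v-o'}^2&=(1-\tau)\norm{v-z}^2+\tau\norm{v-o}^2-\tau(1-\tau)\norm w^2,\\
U^\top(v-o')&=\pi(v)-(1-\tau)\pi(z),\\
2\langle w,v-o'\rangle&=\norm{v-z}^2-\norm{v-o}^2+(1-2\tau)\norm w^2 .
\end{align*}
We take increments and use \eqref{eq:e2}, \eqref{eq:slow} and $g_t\ge\omega_t+480$. This gives, respectively,
\begin{align*}
\Delta\norm{v-o'}^2&\le1-\tau(k+e)+2\tau g_t,\\
\big\|\Delta\,U^\top(v-o')\big\|&\le e+2g_t,\\
2\,\big|\Delta\langle w,v-o'\rangle\big|&\le k+e+2g_t .
\end{align*}
By \eqref{eq:small}, the last two lines imply $\norm{\Delta\pi'}\le\tau(k+e+2g_t)$, where $\pi'_t(v)=U_t'^\top(v-o'_t)$. Adding the first line, we obtain
\[\Delta\norm{v-o'}^2+\norm{\Delta\pi'}\le1+4\tau g_t=\omega'_t,\]
which is (F1).
\end{proof}

No constant in Lemma \ref{lem:round} depends on the rank. This is what makes the exponent in our main theorem linear in $d$.

\begin{theorem}\label{thm:main}
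Let $(X_t)$ and $(X'_t)$ be two runs of a projected noisy iteration with parameters $(h,\sigma)$ on a closed convex set $\XX\subseteq\R^d$, started at $x$ and $y$. Then, for every $T\ge1$,
\[1-\tv{\PP_{X_T}-\PP_{X'_T}}\ge\exp\left(-\frac{2\norm{x-y}^2}{\sigma^2T}-Cd\theta\right).\]
\end{theorem}

\begin{proof}
After increasing $h$ to $\sigma^2\theta$ and rescaling, we may assume $h=1$ and $\sigma^2=1/\theta$. Put $r=\norm{x-y}$ and
\[F_t(v)=\Phi_t(\Pi_\XX v)+\xi_t .\]
This is a system for every value of $\xi$. A path with $x_0=x$ and $x_{t+1}=F_t(x_t)+u_t$ satisfies $\Pi_\XX x_T=X_T(x,\xi+u)$. By Lemma \ref{lem:girsanov}, it suffices to build two such paths, from $x$ and from $y$, whose shifts have energy at most $2r^2/T+Cd$ and which agree at time $T$ with probability at least $4^{-(d+1)}$.

\smallskip
\underline{Construction.}
Let $m=T$ if $T<6$, and $m=\lceil T/2\rceil$ otherwise. For $t<m$ put
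\[x_{t+1}=F_t(x_t),\qquad y_{t+1}=S[\{x_{t+1}\},r/m](F_t(y_t)).\]
This uses energy at most $r^2/m$, and $\norm{x_m-y_m}^2\le m$ by Lemma \ref{lem:approach}. If $T<6$, we add $x_T-y_T$ to the last shift of the second path. Neither this vector nor that shift depends on $\xi_{T-1}$. The paths then agree, with energy at most $2r^2/T+10$.

If $T\ge6$, we start a round of rank $0$ with $a=m$ and $N_0=\lfloor T/6\rfloor$, taking for $(o_t)$ the $F$-orbit of $x_m$. This input is valid, and $m+3N_0\le T$. Each output is passed to the next round. In the round of rank $j$, with parameters $a_j$ and $N_j$, we take $b=a_j+N_j+\lceil\zeta_jN_j\rceil$, where $\zeta_0,\dots,\zeta_d$ are independent and uniform on $(0,1]$.

The two paths follow the orbits of that round from time $a_j$ to time $b=a_{j+1}$. After time $b$, those orbits serve only to define the later frames. If a round aborts, no further shifts are applied. If it succeeds, then $\norm{x_b-y_b}^2\le4\Lambda$. In that case, at step $b$ we leave the first path unshifted and shift the second by $F_b(x_b)-F_b(y_b)$, which has squared norm at most $4\Lambda+1$. The paths then agree from time $b+1\le T$ on, with no further shifts.

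\smallskip
\underline{Energy.}
During the round of rank $j$, the paths evolve by $F_t$ followed by one map $S_t$ from each of the rounds $0,\dots,j$. Since $N_{i+1}\le N_i/4$ and $A\ge120$, each shift has norm at most $\sum_{i\le j}A/\sqrt{N_i}\le2A/\sqrt{N_j}$. This lasts for at most $2N_j$ steps, so it uses energy at most $8A^2$. There are at most $d+1$ rounds. Hence, whether or not the inputs are valid, each path uses energy at most
\[2r^2/T+8A^2(d+1)+4\Lambda+1 .\]

\smallskip
\underline{Adaptedness.}
All points and matrices with time index $t$, and all decisions made at time $t$, are Borel functions of $(\zeta,\xi_0,\dots,\xi_{t-1})$. So the shifts at step $t$ are functions of $(\zeta,\xi_0,\dots,\xi_t)$, and we must check that they do not depend on $\xi_t$. Add a vector $p$ to $\xi_t$. Then $F_t$ becomes $F_t+p$, and the rank $0$ origin $o_{t+1}$ moves by $p$. Suppose that, in some round, the input map at step $t$ and the origin $o_{t+1}$ are translated by $p$ while $U_{t+1}$ is unchanged. Then $F'_t$ becomes $F'_t+p$. By \eqref{eq:new}, $o'_{t+1}$ moves by $p$ and $U'_{t+1}$ is unchanged. By induction on the rank, both paths move by $p$ at time $t+1$, so their shifts are unchanged. The same is clear for the first $m$ steps and for the final shift.

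\smallskip
\underline{Probability of success.}
The input of the round of rank $j$ is determined by $\xi$ and $\zeta_0,\dots,\zeta_{j-1}$, and is thus independent of $\zeta_j$. A round of rank $d$ has no output. Applying Lemma \ref{lem:round} at most $d+1$ times, conditionally on $\xi$, shows that some round succeeds with probability at least $4^{-(d+1)}$.
\end{proof}

\begin{remark}
The deterministic energy bound requires shifting both paths, even for $d=1$. On $\XX=[0,\infty)$, let $\Phi(0)=0$ and $\Phi(x)=\sqrt{x^2+h}$ for $x>0$. This map satisfies \eqref{eq:mod}. With zero noise, steering a path from $D$ so that it first reaches the fixed point $0$ at time $T$ is the shifts optimization problem of \citet[Section 3]{BFG}. Its value is $D^2/T+h\sum_{t\le T}1/t\ge h\ln(D^2/h)$.
\end{remark}

\subsection{Consequences of Theorem \ref{thm:main}}
Taking $T=\lceil D^2/\sigma^2\rceil$ and applying \eqref{eq:boost} gives our general mixing bound.

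\begin{corollary}\label{cor:mix}
A homogeneous projected noisy iteration with parameters $(h,\sigma)$ on a domain of diameter at most $D$ has a unique stationary distribution, and
\[\Tmix(\eps)\le\left\lceil D^2/\sigma^2\right\rceil e^{Cd\theta}\lceil\ln(1/\eps)\rceil .\]
\end{corollary}

Theorem \ref{thm:main} has the same strength at every scale, so it can also be iterated on unbounded domains.

\begin{corollary}\label{cor:holder}
In the setting of Theorem \ref{thm:main}, assume $h\ge\sigma^2$. There is an exponent $\gamma\ge e^{-Cd\theta}$, depending only on $d$ and $\theta$, such that
\[\tv{\PP_{X_T}-\PP_{X'_T}}\le\left(\frac{2\max\{\norm{x-y},\sqrt h\}}{\sqrt{hT}}\right)^{\gamma}.\]
\end{corollary}

\begin{proof}
Rescale so that $h=1$. Let $q=e^{-2\theta-Cd\theta}\le1/2$, with $C$ from Theorem \ref{thm:main}, and let $\gamma=q/3$. We argue by induction on $T$, simultaneously for all iterations and initial points. Put $r=\max\{\norm{x-y},1\}$. The claim is trivial if $T\le4r^2$.

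Otherwise $m=\lceil r^2\rceil<T/2$. By Theorem \ref{thm:main}, the laws at time $m$ can be written as $q\mu+(1-q)\nu$ and $q\mu+(1-q)\nu'$ for probability measures $\mu,\nu,\nu'$. Driving both chains by the same noise shows that these laws are at $W_1$-distance at most $\sqrt{r^2+m}\le2r$. By Kantorovich duality, $W_1(\nu,\nu')\le2r/(1-q)\le4r$. We apply the induction hypothesis to the remaining $T-m$ steps, starting from an optimal coupling of $\nu$ and $\nu'$. By Jensen's inequality, the distance at time $T$ is at most
\[(1-q)\left(\frac{2(1+4r)}{\sqrt{T/2}}\right)^{\gamma}\le(1-q)\,8^{\gamma}\left(\frac{2r}{\sqrt T}\right)^{\gamma}.\]
Finally, $(1-q)8^\gamma=(1-q)2^q\le1$.
\end{proof}

\begin{remark}
Consider the diffusion $dX_t=b(t,X_t)\,dt+\sqrt2\,dW_t$, where $b$ is bounded, Lipschitz, and satisfies $\langle b(t,x)-b(t,y),x-y\rangle\le\lambda$. For small $\eta$, its Euler scheme satisfies \eqref{eq:mod} with $h=2\eta(1+\lambda)$. Total variation is lower semicontinuous under weak limits. Letting $\eta\to0$ in Corollary \ref{cor:holder} therefore bounds the distance between the laws at time $t$ by $(2\norm{x-y}/\sqrt t)^\gamma$, with $\gamma\ge e^{-Cd(1+\lambda)}$. This H\"older estimate holds for every $\lambda$, and depends on neither the size nor the Lipschitz constant of $b$.
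\end{remark}

\section{Mixing Times of the Projected Langevin Algorithm}\label{sec:mixing}

In this section $\XX\subseteq\R^d$ is convex and compact, with diameter $D$.

\subsection{Convex Lipschitz and Weakly Smooth Potentials}
The next result has the quadratic dependence on $D$ of \citet[Theorem 4.2]{BFG}, with no restriction on the stepsize.

\begin{theorem}\label{thm:convex}
Let $f$ be convex and $L$-Lipschitz. For every $\eta>0$ and every oracle, \eqref{PLA} satisfies
\[\Tmix(\eps)\le\left\lceil D^2/\eta\right\rceil e^{Cd(1+\eta L^2)}\lceil\ln(1/\eps)\rceil .\]
If $f$ is instead convex and $(p,M)$-weakly smooth with $0\le p<1$, the same holds with $\eta L^2$ replaced by $\eta^{\frac{1+p}{1-p}}M^{\frac2{1-p}}$.
\end{theorem}

\begin{proof}
Apply Corollary \ref{cor:mix} with $\sigma^2=2\eta$ and the values of $h$ listed in Section \ref{sec:prelim}.
\end{proof}

\subsection{Strongly Dissipative Potentials}
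Here $e^{Cd(1+\lambda)}$ takes the place of the factor $(e/(1-c))^{\lambda/2}$ in \citet[Theorem 4.3]{BFG}. The new factor depends on neither the stepsize nor the condition number $\beta/\kappa$.

\begin{theorem}\label{thm:dissip}
Let $f$ be $\beta$-smooth and $(\lambda,\kappa)$-strongly dissipative, and suppose that $c=1-2\eta\kappa+\eta^2\beta^2$ lies in $(0,1)$. Then \eqref{PLA} satisfies
\[\Tmix(\eps)\le\frac{e^{Cd(1+\lambda)}}{1-c}\,\ln\Big(e+\frac{D^2(1-c)}{\eta}\Big)\lceil\ln(1/\eps)\rceil .\]
\end{theorem}

\begin{proof}
Two runs driven by the same noise satisfy $\norm{X_t-X'_t}^2\le c^tD^2+2\eta\lambda/(1-c)$. At time
\[t_0=\Big\lceil\frac1{1-c}\ln\Big(1+\frac{D^2(1-c)}\eta\Big)\Big\rceil,\]
this is at most $(1+2\lambda)\eta/(1-c)$. Condition on the two positions at time $t_0$, and apply Theorem \ref{thm:main} with $h=2\eta\lambda$ and $T=\lceil1/(1-c)\rceil$. By convexity of total variation, the laws at time $t_0+T$ are at distance at most $1-e^{-Cd(1+\lambda)}$. We conclude by \eqref{eq:boost}.
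\end{proof}

\section{Lower Bounds on the Mixing Time}\label{sec:lower}

Both constructions store one sign in $k$ coordinates of geometrically increasing lengths. In each case we find two initial points from which this sign remains positive, respectively negative, up to time $T$ with probability at least $7/8$. The two laws are then at distance at least $3/4$, so $\Tmix(1/4)>T$. Unused dimensions are handled by placing $\XX$ in a coordinate subspace.

\subsection{General Maps}

\begin{theorem}\label{thm:sharp}
Let $T^*$ be the supremum of $\Tmix(1/4)$ over all homogeneous projected noisy iterations with parameters $(h,\sigma)$ on domains of diameter at most $D$ in $\R^d$. If $h\ge C\sigma^2$ and $D^2\ge48h$, then
\[\frac{\theta}{C}\min\Big\{d,\ln\frac{D^2}h\Big\}\le\ln\frac{T^*}{D^2/\sigma^2}\le C\theta\min\Big\{d,\ln\frac{D^2}h\Big\}.\]
\end{theorem}

\begin{proof}
\underline{Upper bound.}
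The term $d$ comes from Corollary \ref{cor:mix}. For the logarithmic term, use \eqref{eq:BFG} with $\alpha=1$ and $T=\lceil D^2/h\rceil$, the Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, and \eqref{eq:boost}.

\smallskip
\underline{The map.}
Let
\[k=\min\Big\{d,\Big\lfloor\log_8\frac{D^2}{6h}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac{D^2}{6h\,8^k}\Big\rfloor,\qquad\alpha_i=\frac{4^{-i}}N,\qquad a=\frac{\sqrt h}2 .\]
Then $k,N\ge1$. On $\R^k$ we use the coordinates $s_i=\sqrt{\alpha_i}\,x_i$, and we put $s_0=a\operatorname{sgn}(s_1+\dots+s_k)$. Let $\Phi$ be the cascade of moving averages
\[s_i\mapsto(1-\alpha_i)s_i+\alpha_is_{i-1}\qquad(1\le i\le k).\]
Suppose that the values of $s_i$ at $x$ and $y$ differ by $\delta_i$. By convexity of the square,
\[\norm{\Phi(x)-\Phi(y)}^2\le\sum_{i=1}^k\Big(\frac{\delta_i^2}{\alpha_i}-\delta_i^2+\delta_{i-1}^2\Big)\le\norm{x-y}^2+\delta_0^2\le\norm{x-y}^2+h .\]
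Let $\XX=\{\max_{1\le i\le k}|s_i|\le2a\sqrt k\}$. Its squared diameter is $4hk\sum_i\alpha_i^{-1}\le6hN8^k\le D^2$.

\smallskip
\underline{The escape time.}
Start from $s_1=\dots=s_k=a$. Define centered Gaussian processes by $W_0\equiv0$, $W_i(0)=0$ and
\[W_i(t+1)=(1-\alpha_i)W_i(t)+\alpha_iW_{i-1}(t)+\sqrt{\alpha_i}\,\xi_{t,i}.\]
Say that an escape occurs when $|\sum_iW_i|\ge ak$ or $\max_i|W_i|\ge a\sqrt k$. Before the first escape, the sign is positive, the projection is inactive, and $s_i=a+W_i$.

For $l\le i$, the coefficients of the variables $(\xi_{s,l})_{s<t}$ in $W_i(t)$ are values of $\alpha_l^{-1/2}$ times a convolution of geometric distributions with parameters $\alpha_l,\dots,\alpha_i$. The last of these distributions has $\ell^2$ norm at most $\sqrt{\alpha_i}$. By Young's inequality, the coefficients have $\ell^2$ norm at most $2^{l-i}$. Hence
\[\operatorname{Var}W_i(t)\le\tfrac43\sigma^2,\qquad\operatorname{Var}\sum_iW_i(t)\le4k\sigma^2 .\]
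Over a block of $N$ steps starting at time $t$,
\[\max_{m\le N}|W_i(t+m)-W_i(t)|\le\alpha_i\sum_{s=t}^{t+N-1}|W_{i-1}(s)-W_i(s)|+\sqrt{\alpha_i}\max_{m\le N}\Big|\sum_{s=t}^{t+m-1}\xi_{s,i}\Big| .\]
By the triangle inequality and L\'evy's maximal inequality, the right side has subgaussian norm at most $C\sigma(N\alpha_i+\sqrt{N\alpha_i})\le C2^{-i}\sigma$. So the maxima of $|W_i|$ and of $|\sum_iW_i|$ over the block have subgaussian norms at most $C\sigma$ and $C\sigma\sqrt k$. An escape thus occurs in a given block with probability at most $2(k+1)e^{-k\theta/C_1}$, for a universal $C_1$.

For $\theta\ge C$, a union bound shows that, with probability at least $7/8$, there is no escape in the first $\lceil e^{k\theta/(2C_1)}\rceil$ blocks. The opposite initial point is symmetric. Therefore
\[\Tmix(1/4)\ge Ne^{k\theta/(2C_1)}\ge\frac{D^2}{\sigma^2}\cdot\frac{e^{k\theta/(2C_1)}}{12\,\theta\,8^k}\ge\frac{D^2}{\sigma^2}\,e^{k\theta/(4C_1)} .\]
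Since $k\ge\min\{d,\ln(D^2/h)\}/C$, the proof is complete.
\end{proof}

\subsection{Convex Lipschitz Potentials}
The map above is not a gradient step. To obtain a convex potential, we add variables that record which coordinate is to be pushed next.

\begin{theorem}\label{thm:langevinlower}
For every $d\ge5$ there is a constant $C_d$ with the following property. If $\eta L^2\ge C_d$, then for all sufficiently large $D$ there exist a compact convex set $\XX\subseteq\R^d$ of diameter at most $D$, a convex $L$-Lipschitz potential and an oracle for which \eqref{PLA} satisfies
\[\Tmix(1/4)\ge\frac{D^2}{\eta}\,e^{d\eta L^2/C}.\]
\end{theorem}

\begin{proof}
Measure lengths in units of $\eta L/11$. It then suffices to construct an $11$-Lipschitz potential, with stepsize $1$, noise variance $\sigma^2=242/(\eta L^2)$, and squared diameter at most $\sigma^2D^2/(2\eta)$. Let $k=\lfloor d/5\rfloor$, and define $R>0$ by $6\cdot4^kR^2=\sigma^2D^2/(2\eta)$. We take $\sigma$ small in terms of $k$, and then $R$ large. The constants in $O(\cdot)$ may depend on $k$ and $\sigma$.

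\smallskip
\underline{The potential.}
An \emph{action} is a triple $a=(i,\epsilon,p)\in\{1,\dots,k\}\times\{\pm1\}\times\{0,1\}$. The state is $(w,x)\in\R^{4k}\times\R^k$. Here $w$ lies in the probability simplex over actions, whose vertices we denote by $\mathbf e_a$, and $s_i:=x_i/(2^iR)$ lies in $[-1,1]$. This domain has squared diameter at most $6\cdot4^kR^2$. Let
\[f(w,x)=\max_{a=(i,\epsilon,p)}(3w_a-\epsilon s_i)+7\max_{a'}(-w_{a'}).\]
This function is convex and $11$-Lipschitz. A subgradient is specified by maximizers $a=(i,\epsilon,p)$ and $a'$ of the two terms. The corresponding step adds $7\mathbf e_{a'}-3\mathbf e_a$ to $w$, and adds $\epsilon4^{-i}R^{-2}$ to $s_i$.

Suppose that all coordinates of the noise added to $w$ are at most $1$ in absolute value. Before projection, coordinate $a'$ is then at least $3$ and all the others are at most $2$, so the projection is $\mathbf e_{a'}$. For small $\sigma$ this happens with probability at least $1-1/32$, from every state.

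At a vertex $w=\mathbf e_a$, the first maximizer is $a$, and every $a'\neq a$ is a second maximizer. There the oracle chooses $a'=(i',\epsilon',p')$ as follows: $\epsilon'$ is the sign of $\sum_ls_l$, the index $i'$ maximizes $4^{-l}(1-\epsilon's_l)$ over $l$, and $p'\ne p$. All remaining choices are made in any Borel way.

\smallskip
\underline{A Lyapunov function.}
Put $q_i=1-s_i\in[0,2]$ and
\[\psi=\max_i4^{-i}q_i,\qquad\gamma=\frac1{12\sigma^2},\qquad V=e^{\gamma\norm q^2}.\]
Splitting the sum according to whether $4^i\psi\le2$, we find
\begin{equation}\label{eq:lacunary}
\sum_i4^{-i}q_i^2\le\sum_i\min\{4^i\psi^2,4^{1-i}\}\le6\psi .
\end{equation}
Let $(i_t,\epsilon_t,p_t)$ be the first maximizer at time $t$, and let $\mathcal F_t$ be the history up to time $t$. Projection does not increase $V$. A Taylor expansion and \eqref{eq:lacunary} therefore give
\[\E[V_{t+1}-V_t\mid\mathcal F_t]\le\frac{\gamma V_t}{R^2}\Big(-2\epsilon_t4^{-i_t}q_{i_t}(t)+\psi_t+\frac{\sigma^2}3\Big)+O(R^{-3}).\]

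Now condition on $\mathcal F_{t-2}$, and assume that $\norm{q(t-2)}^2<k/2$, so that $\sum_is_i(t-2)\ge k/4$. The next two increments of $q$ have expected norm $O(1/R)$. For large $R$, the following three events hold together with probability at least $7/8$: $w_{t-1}$ is a vertex, the sign at time $t-1$ is positive, and $w_t$ is the vertex chosen by the oracle. In that case $\epsilon_t=1$ and $4^{-i_t}q_{i_t}(t-1)=\psi_{t-1}$. In every case $\epsilon_t4^{-i_t}q_{i_t}(t)\ge-\psi_t$. It follows that
\[\E[V_{t+1}-V_t\mid\mathcal F_{t-2}]\le\frac{\gamma V_{t-2}}{R^2}\Big(\frac{\sigma^2}3-\frac{\psi_{t-2}}2\Big)+O(R^{-3}).\]
The first term can be positive only if $\psi_{t-2}\le\sigma^2$. Then $\gamma\norm{q(t-2)}^2\le k16^k\sigma^2/12\le1$ for small $\sigma$, and that term is at most $e/(36R^2)$. For large $R$, the right side is thus at most $R^{-2}$.

\smallskip
\underline{The escape time.}
Start from $q=0$, and let $t^*$ be the first time at which $\norm q^2\ge k/2$. We sum the last bound over $2\le t\le T+1$, on the events $\{t^*>t-2\}\in\mathcal F_{t-2}$. This gives $\E V_{(t^*\wedge T)+2}\le\E V_2+T/R^2$. From any state, two steps change $V$ by $O(1/R)$ in expectation. Hence $\E V_{t^*\wedge T}\le2+T/R^2$, and
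\[\PP(t^*\le T)\le(2+T/R^2)\,e^{-k/(24\sigma^2)} .\]
For $T=\lfloor R^2e^{k/(24\sigma^2)}/16\rfloor$ and small $\sigma$, this is at most $1/8$. The sign is positive before $t^*$, and the same argument applies at the opposite corner. Finally, for small $\sigma$,
\[T\ge\frac{D^2}\eta\cdot\frac{\sigma^2}{204\cdot4^k}\,e^{k/(24\sigma^2)}\ge\frac{D^2}\eta\,e^{k/(48\sigma^2)} .\]
Since $k\ge d/10$ and $\sigma^2=242/(\eta L^2)$, the claim follows.
\end{proof}

\section{Privacy of Noisy Gradient Descent}\label{sec:privacy}

Let the losses $f(\cdot,z)$ be convex and $L$-Lipschitz, and let $\XX$ have diameter $D$. On a dataset $(z_1,\dots,z_n)$, noisy gradient descent starts from a fixed $x_0\in\XX$, iterates
\[X_{t+1}=\Pi_\XX\Big[X_t-\frac\eta n\sum_{i=1}^n\nabla f(X_t,z_i)+\xi_t\Big],\qquad\xi_t\sim\mathcal N(0,\eta^2\sigma^2I_d),\]
and releases $X_T$. It is $(\eps,\delta)$-differentially private if $\PP(X_T\in B)\le e^\eps\PP(X'_T\in B)+\delta$ for all Borel sets $B$, whenever $X'_T$ is computed from a dataset that differs in one entry. For smooth losses, the privacy loss stops growing with $T$ \citep{AT22}. For nonsmooth losses, the time-uniform bound of \citet[Section 5]{BFG} does not vanish as $n\to\infty$. Our mixing bound gives one that does.

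\begin{theorem}\label{thm:privacy}
For $0<\delta<1/2$, let
\[\overline T=\Big\lceil\frac{D^2}{\eta^2\sigma^2}\Big\rceil\Big\lceil e^{Cd(1+L^2/\sigma^2)}\ln\frac1\delta\Big\rceil,\qquad\varrho=\frac{2L^2\min\{T,\overline T\}}{n^2\sigma^2}.\]
Then $X_T$ is $(\eps,(2+e^\eps)\delta)$-differentially private with $\eps=\varrho+2\sqrt{\varrho\ln(1/\delta)}$.
\end{theorem}

\begin{proof}
Each step is a Gaussian mechanism with sensitivity $2\eta L/n$. By composition, the R\'enyi divergence of order $\alpha$ between the iterates at time $\min\{T,\overline T\}$ is at most $\alpha\varrho$. So this iterate is $(\eps,\delta)$-differentially private \citep[Propositions 1 and 3]{Mironov}.

Suppose that $T>\overline T$. For each dataset the chain is homogeneous, with $h=4\eta^2L^2$ and noise variance $\eta^2\sigma^2$. By Theorem \ref{thm:main} and Dobrushin's contraction, $\overline T$ steps bring any two initial laws within distance $\delta$. Applying this to the point mass at $x_0$ and to the law of $X_{T-\overline T}$ gives $\tv{\PP_{X_T}-\PP_{X_{\overline T}}}\le\delta$. Using this bound for both datasets adds $(1+e^\eps)\delta$ to the second privacy parameter.
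\end{proof}

In particular, fix $d$ and $L/\sigma$, and suppose that $D\ge\eta\sigma$ and $\varrho\le1$. Then $\eps=O\big(\frac{LD}{n\eta\sigma^2}\ln\frac1\delta\big)$ for all $T$. Up to the logarithm, this is the order of the standard privacy bound for the Gibbs distribution at the algorithm's temperature $\eta\sigma^2/2$.

\end{document}
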